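# HSVI can need doubly exponential time on zero-sum Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear programming solves a 2-player zero-sum partially observable stochastic game (zs-POSG) in time exponential in its horizon $H$. Heuristic search value iteration (HSVI), extended to these games by Delage, Buffet, Dibangoye and Saffidine, tries to do better by following optimistic bounds, but its worst-case cost has remained open. We study it with its default initial bounds, exactly solved linear programs, and backups that also evaluate unplayed actions. We (i) build games with $O(H)$ states, two actions and two observations per player, and bounded rewards, on which it needs $2^{2^{\Omega(H)}}$ trajectories to reach a constant error, *however ties are broken*; (ii) derive this from a lower bound for Kelley's cutting-plane method that holds for every choice of minimizers; and (iii) show that, when trajectories always reach the horizon, this order is tight and a slightly tolerant selection rule lowers it to $2^{O(H\log H)}$. Exact optimism can thus be far more expensive than solving the whole game tree.

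## 1 Introduction

We consider finite-horizon zs-POSGs, in which two adversaries act on a hidden state and receive private observations. The goal is a pair of strategies whose guarantees are within $\epsilon$ of each other.

A first family of solvers works on the whole game tree, by sequence-form linear programming [11] or counterfactual regret minimization [20]. For fixed action and observation sets, its cost is singly exponential in the horizon $H$. A second family, the double-oracle methods [1], grows a restricted game by adding best responses.

HSVI [15] instead maintains value bounds and refines them along optimistically chosen trajectories. It was adapted to one-sided games by Horák et al. [8]. Building on Wiggers et al. [16], Delage et al. [5] adapted it to general zs-POSGs, and further dynamic programming solvers have followed [6]. The convergence argument of [5] covers a space of exponential dimension with small balls. This leaves open whether the algorithm ever needs so many trajectories, or whether optimism keeps it competitive with tree-based solvers.

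We show that it can need doubly exponentially many. The lower bound holds

1. for games whose description has length polynomial in $H$;
2. for the constant error $\epsilon=1/100$; and
3. for every tie-breaking rule, all Lipschitz constants, and every rule for cutting trajectories short.

It concerns the algorithm with its default initial bounds, exact linear programs (LPs), and backups at all histories.

Section 2 specifies the algorithm and recalls Kelley's method. Section 3 first shows that HSVI simulates that method on suitable games (Sec. 3.1). It then constructs a program on which every run of the method is slow (Sec. 3.2), deduces the lower bound (Sec. 3.3), and gives two upper bounds (Sec. 3.4). Section 4 compares these results with earlier ones.

## 2 Background

### 2.1 zs-POSGs

**Definition 2.1.** An undiscounted zs-POSG consists of finite sets $\mathcal S,\mathcal A^1,\mathcal A^2,\mathcal Z^1,\mathcal Z^2$ of states, actions and observations, a kernel $P(s',z^1,z^2\mid s,a^1,a^2)$, a reward $r(s,a^1,a^2)$, a horizon $H\ge2$ and an initial state distribution. Player 1 maximizes the expected total reward over steps $0,\dots,H-1$, and player 2 minimizes it.

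A *decision rule* $\beta^i_\tau$ maps each private action-observation history of player $i$ at step $\tau$ to a distribution over actions. Past rules induce an *occupancy state* $\sigma_\tau$, the law of the pair of histories. It factors into the marginal $\sigma^{m,1}_\tau$ of 1's history and the conditional term $\sigma^{c,1}_\tau$ of 2's history given 1's.

The next conditional term, $T_c(\sigma^{c,1}_\tau,\beta^2_\tau)$, does not depend on 1's rules [5]. It is therefore also defined at histories containing actions that 1 did not play. Where the observations are impossible, it is fixed arbitrarily.

### 2.2 HSVI for zs-POSGs

We describe the upper bound of [5]. The lower bound $\underline W_\tau$ is symmetric.

Each step $\tau$ has a set of tuples $w=\langle\tilde\sigma^{c,1},\beta^2,\overline\nu\rangle$, where the vector $\overline\nu$ is indexed by 1's histories at step $\tau+1$. At an occupancy state $\sigma$, let

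$$Q_w(\theta,a)=\mathbb E\Big[r+\overline\nu(\theta')+\lambda_{\tau+1}\big\|T_c(\sigma^{c,1},\beta^2)(\cdot|\theta')-T_c(\tilde\sigma^{c,1},\beta^2)(\cdot|\theta')\big\|_1\Big].$$

Here 1 plays $a$ at history $\theta$, player 2 has a history drawn from $\sigma^{c,1}(\cdot|\theta)$ and follows $\beta^2$, and $\theta'$ is 1's next history. The $\lambda_\tau\ge0$ are the Lipschitz constants. At step $H-1$, only the reward term is present. The bound is

$$\overline W_\tau(\sigma,\beta^1)=\min_w\sum_{\theta,a}\sigma^{m,1}(\theta)\,\beta^1(a|\theta)\,Q_w(\theta,a).$$

- **Initialization.** Each step $\tau\le H-2$ gets one tuple, built from uniform play and the constant vector $(H-\tau-1)r_{\max}$. The root bound is $Hr_{\max}$.
- **Selection.** A trajectory starts at $\sigma_0$. At each $\tau\le H-2$, player 1's rule maximizes $\overline W_\tau(\sigma_\tau,\cdot)$ and player 2's minimizes $\underline W_\tau(\sigma_\tau,\cdot)$. At step $H-1$, an equilibrium of the remaining one-step game is computed and its rules are stored.
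- **Backup.** From the last expanded state back to $\sigma_0$, the algorithm computes
$$\overline\nu_\tau(\theta)=\max_a\sum_w\psi(w)\,Q_w(\theta,a),\tag{1}$$
where the distribution $\psi$ minimizes $\sigma^{m,1}_\tau\cdot\overline\nu_\tau$. It stores $\langle\sigma^{c,1}_{\tau-1},\beta^2_{\tau-1},\overline\nu_\tau\rangle$ at step $\tau-1$. For $\tau=0$, the result is a root bound.
- **Termination.** The search stops when the *root gap*, between the best upper and lower root bounds, is at most $\epsilon$.

Selections and backups are LPs. They are solved exactly, and any optimal solution may be returned. Following [5, App. D.3.2], Eq. (1) applies to all histories, including those that the player's own rules have avoided.

The original algorithm cuts trajectories short using a threshold test. We allow any such test, and call a trajectory *full* if it solves step $H-1$.

### 2.3 Hinge Programs and Kelley's Method

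**Definition 2.2.** A *hinge program* asks to minimize

$$f(x)=c(x)+\sum_h\max\{0,\ell_h(x)\}\qquad\text{over }x\in[0,1]^n.$$

The *cost* $c$ and the *hinges* $\ell_h$ are affine functions, given as lists of linear and constant *terms*. The *weight* of a list is the sum of the absolute values of its coefficients. We write $N$ for the weight of all terms and $N_c$ for that of the cost.

The *cut* at a point $x$ is the affine function $g_x=\sum_{h:\,\ell_h(x)>0}\ell_h$. A *run of Kelley's method* [9] is any sequence with

$$x_0\in\arg\min c,\qquad x_t\in\arg\min\Big(c+\max_{s<t}g_{x_s}\Big).$$

#### Why Handling Every Tie-Breaking Rule is Hard

The classical slow example [14, Sec. 3.3.2] offers a large set of minimizers at each iteration, and a bad one is picked. We cannot pick, so the cuts already collected must force the next iterate.

A binary counter is a natural way to do this, but consecutive values of a counter are close together. To keep a constant error in a program of bounded weight, each iterate must instead be far from all earlier ones. We must therefore force the method to move between the codewords of an error-correcting code, without ever selecting a point between them.

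## 3 Theoretical Contributions

### 3.1 HSVI as a Cutting-Plane Method

A game with few states can represent an exponentially large program, provided the terms are simple to recognize. Attach each constant term to some variable. Every term then has a pair of names: its hinge (or the cost), and its variable.

**Definition 3.1.** A family of hinge programs indexed by $k$ is *regular* if names are binary words of length $Ck$, for a constant $C$, and the terms fall into a bounded number of classes with the following properties.

- The terms of a class share one rational coefficient of $O(k)$ bits. They are all linear or all constant, and they belong all to the cost or all to hinges.
- A class has one term for each pair of names accepted by a finite automaton, independent of $k$, that reads the two names in parallel.

In the associated game, chance draws a term and privately spells out its variable to 1 and its hinge to 2. Player 1 sets the variable at step $H-2$, so her decision rule there is a point $x\in[0,1]^n$. Player 2 decides at step $H-1$ whether to activate the hinge.

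**Proposition 3.2** (Proof in App. A). *Take the $k$-th program of a regular family, with $N\ge1$, and let $H\ge Ck+2$. There is a zs-POSG with horizon $H$, $O(H)$ states, two actions and two observations per player, rewards in $\{-2,\dots,2\}$ and rational probabilities of $O(H)$ bits, on which every run of HSVI has the following properties.*

1. *The rules of player 1 at step $H-2$ in successive full trajectories form a run of Kelley's method, as long as no hinge vanishes at these points.*
2. *If, moreover, some $x^\star$ satisfies $g(x^\star)\le-1/2$ for every cut $g$ produced so far, then the root gap is at least $(1/2-2N_c)/N$. Every mixture of the strategies that 2 followed in these trajectories can be exploited by at least the same amount.*

### 3.2 A Program on Which Every Run is Slow

**Theorem 3.3** (Proof in App. B). *There is a regular family of hinge programs with the following properties for all large $k$. The weights satisfy $1\le N\le32$ and $N_c\le1/100$, and some point makes all hinges negative. Moreover, there is a point $x^\star$ such that, in every run of Kelley's method and for all $t<2^{2^k}$,*

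$$\text{no hinge vanishes at }x_t,\qquad g_{x_t}(x_t)\ge\tfrac12,\qquad g_{x_t}(x^\star)\le-\tfrac12 .$$

Thus $|\min f|\le0.01$. Yet for $2^{n^{\Omega(1)}}$ iterations, every iterate has value at least $0.49$ and the method's lower bound is at most $-0.49$.

The run has three phases.

1. The first cut puts a floor at $-1/2$ under the maximum of the cuts. From then on, the method minimizes a small cost while staying on this floor.
2. The method goes through a sequence of *lessons*. The large parts of the cuts of one lesson cancel when added, leaving one linear inequality. Together, these inequalities describe the computation of an encoder.
3. The method counts in binary. The inequalities force each iterate to display the codeword of the current count, and each new cut forces one increment.

### 3.3 The Lower Bound

**Theorem 3.4.** *For every large $H$, there is an undiscounted zs-POSG with horizon $H$, $O(H)$ states, two actions and two observations per player, rewards in $\{-2,\dots,2\}$ and rational probabilities of $O(H)$ bits, on which HSVI as specified in Sec. 2.2 needs*

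$$2^{2^{\Omega(H)}}$$

*trajectories to reach a root gap of $1/100$. This holds for every choice of optimal LP solutions and last-step equilibria, all $\lambda_\tau\ge0$, and every rule for cutting trajectories short.*

*Proof.* Apply Proposition 3.2 to the program of Theorem 3.3 with $k=\lfloor(H-2)/C\rfloor$. Each trajectory produces at most one cut. After $2^{2^k}$ trajectories, the root gap is therefore still at least $0.48/32>1/100$. ∎

The sequence-form LP solves the same games exactly in time $2^{O(H)}$. The failure also affects strategies: by Proposition 3.2, no mixture of those found for player 2 in the full trajectories is $1/100$-optimal.

### 3.4 Upper Bounds

In this section, all trajectories are full, $|r|\le R$, $0<\epsilon\le R$, and $\lambda_\tau\le HR$. The Lipschitz constants proved in [5] satisfy this last condition.

**Proposition 3.5** (Proof in App. C). *Under these assumptions, HSVI stops after at most $1+H(1+24H^3R/\epsilon)^K$ trajectories, where $K=(|\mathcal A^1||\mathcal A^2||\mathcal Z^1||\mathcal Z^2|)^H$.*

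For the parameters of Theorem 3.4, the worst case with full trajectories is thus $2^{2^{\Theta(H)}}$.

To see that the selection rule is responsible, we change that rule alone, along the lines of the level method [13]. Let $\epsilon'=\epsilon/(2H)$.

**Tolerant selection at step $\tau\le H-2$.** Select as usual in the first trajectory, and whenever a rule has changed at an earlier step of the current trajectory. Otherwise, player 1 keeps her previous rule if its $\overline W_\tau$-value is within $\epsilon'$ of the maximum. If it is not, she projects it onto the set of rules within $\epsilon'/2$ of the maximum, using

$$\|\beta\|^2=\sum_\theta\sigma^{m,1}_\tau(\theta)\,\|\beta(\cdot|\theta)\|_2^2 .$$

Player 2 proceeds symmetrically.

**Proposition 3.6** (Proof in App. C). *Under the same assumptions, HSVI with tolerant selection stops after $(AHR/\epsilon)^{O(H)}$ trajectories, where $A=\max_i|\mathcal A^i|$. On the games of Theorem 3.4, it stops after $(H/\epsilon)^{O(1)}$ trajectories.*

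## 4 Comparison with Earlier Bounds

**Cutting planes.** The example in [14] is exponential in the dimension itself, but relies on the choice among tied minimizers. Theorem 3.3 is exponential in a power of the dimension and holds for every choice. For dual dynamic programming, bounds exponential in the state dimension are known [12, 18]. Proposition 3.5 adapts the packing argument used there and in [5].

**Oracle methods for games.** Zhang and Sandholm [17] prove exponential lower bounds for the double-oracle algorithm. For POSGs, their bounds hold under any tie-breaking and are singly exponential. For games given as trees, they require adversarial tie-breaking. Theorem 3.4 concerns a different algorithm, and is exponential in a power of the tree size under any tie-breaking.

Hansen et al. [7] show that the *range of skill*, which bounds the number of iterations of a related algorithm [19], can be doubly exponential in the depth of the tree. That result limits the analysis, without showing that runs are long.

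**Borrowed tools.** Counter-like lower bounds in linear programming go back to Klee and Minty [10]. We also use computation tableaux [4], Reed–Solomon and Hadamard codes, and the closure properties of finite automata [2]. Proposition 3.6 combines the level method [13] with the idea, found in CFR-D [3], of freezing early decisions while later ones are solved.

## 5 Discussion

HSVI can be doubly exponentially slow even when each player has a single relevant decision and observations do not depend on actions. Sharper Lipschitz constants cannot help on these games, whereas a change of selection rule does.

The lower bound has three limits. First, it needs exact optimization, because competing rules differ by extremely small amounts; Proposition 3.6 shows that it cannot extend to all approximate selection rules. Second, it does not cover problem-specific initial bounds. Third, it does not cover implementations that replace Eq. (1) by a default value at avoided histories.

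The games are also artificial, and we make no claim about typical benchmarks. Whether small random perturbations of the rewards remove the doubly exponential behavior is an open question.

## A From Programs to Games (Proposition 3.2)

### A.1 The Game

Pad all names with zeros to length $H-2$. Chance draws a term with probability equal to the absolute value of its coefficient divided by $N$, as follows.

The initial state selects a class in proportion to its weight. The state records this class, the time, and the state of a deterministic automaton for the class. Each of the first $H-2$ transitions draws the next bit of both names, with probability proportional to the number of accepted completions. Player 1 observes the bit of the variable's name, and player 2 the other bit. This uses $O(H)$ states and probabilities of $O(H)$ bits.

Actions are $0$ and $1$. Step $H-2$ is player 1's *decision step*, and step $H-1$ is player 2's. A player's other steps are *idle*: there, action $1$ costs that player one unit and has no other effect.

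Player 1's decision is recorded in the state, and the next observations are constant. Let $u$ be the sign of the drawn coefficient, multiplied by this decision if the term is linear. A cost term contributes reward $-u$ at step $H-2$. A hinge term contributes reward $-u\,a^2$ at step $H-1$.

Suppose that all idle actions are $0$, that 1 uses $x$, and that 2 activates hinge $h$ with probability $y_h$. The expected return is then

$$-\frac1N\Big(c(x)+\sum_hy_h\ell_h(x)\Big).\tag{2}$$

### A.2 HSVI Follows Kelley's Method

**Idle steps.** Observations do not depend on actions. Hence a player's conditional terms do not depend on the actions in that player's history.

We claim that no stored upper vector depends on the idle actions in 1's history. This is true initially. If it is true of the vector in $w$, then $Q_w(\theta,a)$ does not depend on the idle actions in $\theta$, so Eq. (1) preserves the claim.

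It follows that $Q_w(\theta,1)=Q_w(\theta,0)-1$ for every $w$ at an idle step of player 1. Every maximizer of $\overline W_\tau$ therefore plays $0$ at all histories of positive probability. The same argument applies to player 2. In particular, $\sigma_{H-2}$ and $\sigma^{c,1}_{H-2}$ are the same in all trajectories that reach step $H-2$.

**The last step.** Suppose that 1 played a point $x$ at which no hinge vanishes. By Eq. (2), every equilibrium rule of 2 activates exactly the hinges that are positive at $x$. Any rule that behaves differently at some hinge is strictly worse against $x$.

The backup distribution $\psi$ is therefore supported on rules that activate exactly these hinges. The tuple added at step $H-2$ has zero Lipschitz penalty in all later trajectories, and it contributes the function $-(c+g_x)/N$ to $\overline W_{H-2}$.

**The initial tuple.** At step $H-2$, it contributes $-c/N$ plus a constant, because its penalty does not depend on 1's action. This constant is at least $r_{\max}\ge1$. Before any cut is stored, player 1 thus minimizes $c$. Afterwards the initial tuple is redundant, since $|g_x|\le N$, and she minimizes $c+\max_sg_{x_s}$.

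Trajectories that are not full add no tuple at step $H-2$. This proves part 1.

### A.3 The Root Gap

Let $\mu_\tau$ be the law of 1's history when she plays $0$ at idle steps and $x^\star$ at her decision step. It does not depend on 2's strategy.

Every computed vector at step $H-1$ satisfies $\mu_{H-1}\cdot\overline\nu_{H-1}=-g(x^\star)/N\ge1/(2N)$ for some cut $g$. Initial vectors are at least $1$.

In a backup at an earlier step, replace the maximum in Eq. (1) by 1's prescribed rule and drop the nonnegative penalty. The expected reward is at least $-N_c/N$ at step $H-2$, and at least $0$ before. By induction, every upper vector at a step $\tau\le H-2$ satisfies

$$\mu_\tau\cdot\overline\nu_\tau\ge\frac{1/2-N_c}{N}.$$

Apply the symmetric induction to the strategy of player 2 that always plays $0$. Its expected reward is at most $N_c/N$ at step $H-2$, and at most $0$ elsewhere. All lower root bounds, and the value of the game, are therefore at most $N_c/N$. This proves the bound on the gap.

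Finally, by Eq. (2), $x^\star$ earns at least $(1/2-N_c)/N$ against each strategy that 2 followed in a full trajectory, and hence against their mixtures. ∎

## B The Slow Program (Theorem 3.3)

Throughout, $k$ is large, $d=2^k$, and $[\cdot]$ is the indicator of a condition. Variables range over $[0,1]$ unless stated otherwise.

### B.1 The Counter

Read words $t\in\{0,1\}^d$ as integers, with $t_1$ the most significant bit. We only use $t\le T=2^d-2$. Let $m(t)$ be the position of the last zero of $t$.

Let $\mathbb F$ be the field with $d^4$ elements, and identify $\Lambda=\{1,\dots,d\}\times\mathbb F$ with $\mathbb F_2^{5k}$. For $j\in\mathbb F$, define the label

$$a_j(t)=\Big(m(t),\ \sum_it_ij^{\,i-1}\Big)\in\Lambda .$$

Two distinct words have the same label for fewer than $d$ values of $j$. They have it for none if their last zeros are at different positions.

**Equations.** A fixed one-tape Turing machine computes, in time polynomial in $d$, all the bits

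$$e_{j,a}=[a_j(t)=a],\qquad u_{m,i,\kappa}=[m(t)=m\text{ and }t_i=\kappa].$$

It leaves each bit in the cell whose address, in base $d$, lists the kind of the bit and its indices.

View the machine as a cellular automaton with local rule $\Phi$, run for $d^{c_0}$ rows on a cyclic tape of $d^{c_0}$ cells, where $c_0$ is a constant. Introduce a variable $\pi_{\tau,i,\alpha}$ for "cell $i$ holds symbol $\alpha$ in row $\tau$", slack variables $\pi'$, and the equations

$$\sum_\alpha\pi_{\tau,i,\alpha}=1,$$

$$\pi_{\tau+1,i,\Phi(\alpha,\alpha',\alpha'')}+2-\pi_{\tau,i-1,\alpha}-\pi_{\tau,i,\alpha'}-\pi_{\tau,i+1,\alpha''}=3\pi'_{\tau,i,\alpha,\alpha',\alpha''}.$$

Also require $\pi_{0,i,\alpha}=0$ whenever $\alpha$ cannot initially occupy cell $i$. Input cells may hold $0$ or $1$, and every other cell has one prescribed symbol.

From now on, $b_i$ is the variable saying that the $i$-th input cell initially holds $1$. Likewise, $e_{j,a}$ and $u_{m,i,\kappa}$ are the variables saying that the corresponding output cells finally hold $1$. Add variables $v_{j,\zeta,\kappa}$, for $\zeta\in\Lambda$ and $\kappa\in\{0,1\}$, and $o_1,\dots,o_d$, with the equations

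$$\sum_ae_{j,a}=1,\qquad v_{j,\zeta,\kappa}=\sum_{a:\,a\cdot\zeta=\kappa}e_{j,a},\qquad o_i=\frac{b_i+o_{i+1}}5\quad(o_{d+1}=0).\tag{3}$$

By induction on the rows, the system has exactly one solution with $b=t$. We call it $x^t$.

**Hinges.** Define

$$A_{j,\zeta,\kappa}=2d^{-9}\big(v_{j,\zeta,\kappa}-\tfrac34(1-d^{-3})\big),$$

$$B_{m,i,\kappa}=d^{-4}\big(u_{m,i,\kappa}-b_m-\tfrac12-3d\,[i<m,\ \kappa=0]\,b_i\big).$$

All are negative at the origin. At $x^t$ none vanishes, and the positive ones are the $A_{j,\zeta,\,a_j(t)\cdot\zeta}$ and the $B_{m(t),i,t_i}$. Writing $m=m(t)$, their sum is $G_t-\frac12$, where

$$G_t=\phi_t+d^{-4}\sum_iu_{m,i,t_i}+d^{-3}\Big(1-b_m-3\sum_{i<m:\,t_i=0}b_i\Big),$$

$$\phi_t=2d^{-9}\sum_{j,\zeta}v_{j,\zeta,\,a_j(t)\cdot\zeta}-1 .$$

Two distinct labels have the same inner product with exactly half of the vectors $\zeta$. So Eqs. (3) imply $\phi_t=d^{-4}\sum_je_{j,a_j(t)}$. If each of these equations holds up to an error $\eta$, the same computation gives $\phi_t\ge-3\eta$.

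**Lemma B.1.**

1. *We have $G_t(x^t)\ge1$, and $G_t(x^{t'})\le0$ for $t<t'\le T$.*
2. *Suppose that $x$ satisfies each equation up to an error $\eta\ge0$, and that $G_s(x)\le\eta$ for all $s<t$. Then $o_1(x)\ge o_1(x^t)-(d^3+2)\eta$. When $\eta=0$, equality forces $x=x^t$.*

*Proof.* For part 1, note that $\phi_t(x^t)=1$ and that the other two summands of $G_t(x^t)$ are nonnegative.

Now let $i$ be the first position at which $t$ and $t'$ differ. Then $t_i=0$, $t'_i=1$ and $i\le m$. If $i=m$, then $m(t')\ne m$, and all three summands vanish at $x^{t'}$. If $i<m$, they are at most $d^{-3}$, $d^{-3}$ and $-2d^{-3}$.

For part 2, take any position $m$ with $t_m=1$. The word $s=t_1\cdots t_{m-1}01\cdots1$ is smaller than $t$, and $m(s)=m$. From $G_s\le\eta$ and $\phi_s\ge-3\eta$, we get

$$1-b_m\le4d^3\eta+3\sum_{i<m:\,t_i=0}b_i.\tag{4}$$

Multiply by $5^{-m}$ and sum over these positions. Since $\sum_{m>i}5^{-m}\le5^{-i}/4$,

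$$\sum_i5^{-i}(b_i-t_i)\ \ge\ \frac14\sum_{i:\,t_i=0}5^{-i}b_i-d^3\eta .$$

The last of Eqs. (3) gives $o_1\ge\sum_i5^{-i}b_i-2\eta$, which proves the inequality.

When $\eta=0$, equality forces $b_i=0$ wherever $t_i=0$. Eq. (4) then gives $b=t$, so $x=x^t$. ∎

### B.2 The Lessons

Let $q$ be a sufficiently large fixed power of $d$. In particular, $q$ exceeds $d^3+2$, the number of counter variables, and the weight of each equation. Set $\delta=q^{-3}$.

**The inequalities to be taught.** Add variables $x_{\rm one}$ and $x_{\rm pad}$. Together with the counter variables, they are the *main variables*. Let $\bar x$ be the sum of the counter variables divided by $q$, and put

$$S=x_{\rm one}+x_{\rm pad}+\bar x .$$

Write each counter equation as $E=0$. Let $\hat E$ be the linear form obtained by multiplying its constant by $x_{\rm one}$. Include $x_{\rm pad}+\bar x-x_{\rm one}$ among the forms $\hat E$.

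There are $q$ lessons of $q$ steps each. Number the steps $s=(l,a)$ lexicographically from $1$ to $q^2$, and view $l$ and $a$ as vectors in $\mathbb F_2^{\log_2q}$.

Assign each of the forms $\hat E/q$ and $-\hat E/q$ to a separate lesson. Assign $1-x_{\rm one}$ to the last lesson, and $0$ to the unused ones. Let $L_s$ be the form of lesson $l$ if $s$ is its last step, and $0$ otherwise. Then

$$|L_s|\le1,\qquad |L_s|\le qS\ \text{ for }s<q^2,\qquad \Delta:=\max_sL_s=\max_s|L_s|.\tag{5}$$

**Auxiliary variables.** Introduce $y_*$, one variable $y_l$ per lesson, and one variable $y'_s$ per step. Also introduce $p_{\omega,\zeta}\in[-1,1]$ for $\omega,\zeta\in\mathbb F_2^{\log_2q}$ with $\zeta\ne0$. Each $p_{\omega,\zeta}$ stands for $2x-1$, where $x$ is a variable in $[0,1]$.

With $\chi_s(\omega,\zeta)=(-1)^{l\cdot\omega+a\cdot\zeta}$, define

$$\xi_s=q^{-2}\sum_{\omega,\ \zeta\ne0}\chi_s(\omega,\zeta)\,p_{\omega,\zeta}+\frac{y_l}q,\qquad X_s=(1+\delta)\xi_s+\delta^2y'_s,\qquad X_{q^2+1}=0 .$$

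These definitions and the orthogonality of characters give three facts.

- **(F1)** We have $|\xi_s|\le1$ and $|X_s|\le X_{\max}:=1+\delta+\delta^2$. Moreover, $X_s=X_{\max}$ exactly when $p=\chi_s$ and $y_l=y'_s=1$.
- **(F2)** If $p=\chi_s$ and $y_l=1$, then $\xi_{s'}=0$ at the other steps of lesson $l$, and $\xi_{s'}=y_{l'}/q$ at the steps of any other lesson $l'$.
- **(F3)** The $\xi_s$ of lesson $l$ sum to $y_l$. Its $X_s$ therefore have a nonnegative sum.

**Hinges and cost.** Let $\zeta_0$ be the first unit vector, and put $P_l=q^{-1}\sum_\omega(-1)^{l\cdot\omega}p_{\omega,\zeta_0}$. Add the hinges

$$\begin{aligned}
Z&=y_*-\tfrac12,\\
C_{\omega,\zeta,\pm}&=q^{-2}(\pm p_{\omega,\zeta}-\vartheta-y_*)\qquad(\zeta\ne0,\zeta_0),\\
D_{l,\pm}&=q^{-1}(\pm P_l+y_l-\tfrac32-y_*),\\
F_s&=\delta(\xi_s-\tfrac12-y_*)+\delta^2y'_s-\delta^3X_{s+1}+\delta^2L_s .
\end{aligned}$$

Here $\vartheta\in(0,\frac12)$ is defined by $\vartheta\frac{q-2}q+\frac3{2q}+\frac\delta2=\frac12$. The last three summands of $F_s$ total at most $3\delta^2$ in absolute value. The cost is

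$$c=q^{-11}\hat c,\qquad\hat c=o_1+S-X_1-y_* .$$

All hinges are negative when $p$ and all other variables are $0$.

**Lemma B.2.** *Let $s=(l,a)$. At any point where the main variables and $y_*$ are $0$ and $X_s=X_{\max}$, no hinge vanishes. The cut there is*

$$\Gamma_s-\big(1-q^{-1}+\delta\big)y_*-\tfrac12,\qquad\text{where}\quad\Gamma_s=X_s-\delta^3X_{s+1}+\delta^2L_s,\tag{6}$$

*and its value at that point is at least $1/2$.*

*Proof.* By (F1), $p=\chi_s$ and $y_l=1$. Hence $P_{l'}=[l'=l](-1)^{a\cdot\zeta_0}$.

Using (F2), the positive hinges are the $C_{\omega,\zeta,\pm}$ with sign $\chi_s(\omega,\zeta)$, the hinge $D_{l,\pm}$ with sign $(-1)^{a\cdot\zeta_0}$, and $F_s$. All others are negative. The positive $C$ and $D$ hinges sum to

$$\xi_s-\vartheta\,\tfrac{q-2}q-\tfrac3{2q}-(1-q^{-1})y_* .$$

Adding $F_s$ gives Eq. (6). At the given point $L_s\ge0$, so $\Gamma_s\ge X_{\max}-2\delta^3\ge1$. ∎

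### B.3 The Run

**Iteration 0.** Every minimizer of $c$ has $y_*=1$ and all main variables equal to $0$. There $Z=1/2$ and all other hinges are negative. The cut is $y_*-\frac12$.

From now on, let $\eta(x)$ be the maximum of the stored cuts at $x$, plus $1/2$. Kelley's method minimizes $\eta+q^{-11}\hat c$. At every point, $\eta\ge y_*\ge0$, and each stored cut of the form (6) gives

$$\Gamma_s\le2\eta.\tag{7}$$

**Iterations $s=1,\dots,q^2$.** Assume inductively that the stored cuts are that of iteration 0 and the cuts (6) of the steps before $s$. By Eqs. (5) and (7), at every point and for every $s'<s$,

$$X_{s'}\le\delta^3X_{s'+1}+\delta^2qS+2\eta .$$

Chaining these inequalities gives $X_1\le\delta^{3(s-1)}X_s+S/2+4\eta$. Therefore

$$\eta+q^{-11}\hat c\ \ge\ (1-5q^{-11})\eta+q^{-11}\big(S/2-\delta^{3(s-1)}X_s\big)\ \ge\ -q^{-11}\delta^{3(s-1)}X_{\max}.$$

This bound is attained. Take $p=\chi_s$, $y_l=y'_s=1$, and $y'_{s'}=\delta^{3(s-s')-2}X_{\max}$ for $s'<s$, with all remaining variables $0$. By (F2), $X_{s'}=\delta^{3(s-s')}X_{\max}$ for all $s'\le s$. So every stored $\Gamma_{s'}$ is $0$, and $\eta=0$.

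Every minimizer must thus have $\eta=0$, $S=0$ and $X_s=X_{\max}$. Lemma B.2 applies to it and completes the induction step.

**Iterations $q^2+1+t$, for $0\le t\le T$.** Assume inductively that the only further cuts are the $G_{t'}-\frac12$ with $t'<t$.

Extend $x^t$ to a point $\hat x^t$ by setting $x_{\rm one}=1$, $x_{\rm pad}=1-\bar x$, and all auxiliary variables, including $p$, to $0$. By Lemma B.1, this point has $\eta=0$ and $\hat c=o_1(x^t)+2$. We show that it is the only minimizer.

Consider any point, and let $M=\max\{0,\max_sX_s\}$. Eqs. (5) and (7) give $M\le\delta^3M+\delta^2\Delta+2\eta$, so

$$M\le2\delta^2\Delta+4\eta .$$

Sum Eq. (7) over a lesson whose form attains $\Delta$, and use (F3). This gives

$$\delta^2\Delta\le q\delta^3M+2q\eta .$$

Combining the two inequalities,

$$\Delta\le3q^7\eta,\qquad M\le7q\eta.\tag{8}$$

Each counter equation therefore holds up to an error $|\hat E|+q(1-x_{\rm one})\le2q\Delta\le6q^8\eta$. Also, $S\ge2-(q+2)\Delta$. Applying Lemma B.1 with error $6q^8\eta$,

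$$\hat c\ \ge\ o_1(x^t)-6q^9\eta+2-(q+2)\Delta-M-\eta\ \ge\ o_1(x^t)+2-q^{10}\eta .$$

Any point with $\eta>0$ is thus strictly worse than $\hat x^t$.

At a minimizer, then, $\eta=\Delta=M=0$. Lemma B.1 and the equations $L_s=0$ identify its main variables with those of $\hat x^t$. All $X_s$ are at most $0$, so (F3) forces every $X_s$, $y_l$ and $y'_s$ to vanish. All $\xi_s$ then vanish too, and Fourier inversion gives $p=0$. Finally, $y_*\le\eta=0$. The minimizer is $\hat x^t$.

At this point, all the hinges $Z,C,D,F$ are negative. The new cut is therefore $G_t-\frac12$, which completes the induction step. By Lemma B.1, its value at $\hat x^t$ is at least $1/2$.

**Conclusion.** Take $x^\star=\hat x^T$. All the cuts produced before it is reached are at most $-1/2$ there, and their number is $q^2+T+1\ge2^d$.

### B.4 Weight and Regularity

Each occurrence of a $p_{\omega,\zeta}$ expands into two terms, of total weight $3$ times its coefficient. The weights are bounded as follows.

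| Terms | $A$ | $B$ | $Z$ | $C$ | $D$ | $F$ | cost |
|---|---|---|---|---|---|---|---|
| Total weight | $\le7$ | $O(1/d)$ | $3/2$ | $\le9$ | $13$ | $O(1/q)$ | $O(q^{-11})$ |

For large $k$, this gives $1\le N\le32$ and $N_c\le1/100$.

Name each variable, hinge and signed equation by a fixed number of base-$d$ digits that list its kind and its indices. Use the name of a signed equation as the index of its lesson. Write a name as a binary word by listing the lowest bit of each digit, then the next bit of each digit, and so on.

Reading two such words in parallel, a finite automaton independent of $k$ can test:

- equality, order, or succession modulo $d$ between two digits;
- equality of a digit with a fixed integer; and
- the parity of the inner product of two digits.

Relations recognized in this way are closed under Boolean operations and under quantification over digits, by the product and subset constructions.

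Every condition on indices in Secs. B.1 and B.2 is built from a bounded number of these tests. This includes neighboring tableau cells, output addresses, the conditions $a\cdot\zeta=\kappa$ and $i<m$, the signs $\chi_s$ and $\chi_{s+1}$, and being the last step of a lesson. The machine has a fixed alphabet, so the terms fall into a bounded number of classes. Each class has one coefficient of $O(k)$ bits. The family is regular. ∎

## C Upper Bounds

Set $B=3H^2R$. Each backup adds at most $R+2HR$ to the magnitude of a vector, so all vectors and all $Q_w$ are bounded by $B$. Define

$$D_\tau(\sigma,\beta^1,\beta^2)=\overline W_\tau(\sigma,\beta^1)-\underline W_\tau(\sigma,\beta^2),\qquad\mathrm{gap}_\tau(\sigma)=\max_{\beta^1,\beta^2}D_\tau(\sigma,\beta^1,\beta^2).$$

Neither increases when tuples are added.

**Lemma C.1.** *After the backups of a full trajectory, the root gap is at most $\mathrm{gap}_0(\sigma_0)$, we have $\mathrm{gap}_{H-1}(\sigma_{H-1})\le0$, and*

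$$D_\tau(\sigma_\tau,\beta^1_\tau,\beta^2_\tau)\le\mathrm{gap}_{\tau+1}(\sigma_{\tau+1})\qquad\text{for }\tau\le H-2 .$$

*Proof.* By LP duality, a backup at $\sigma_\tau$ returns a vector with $\sigma^{m,1}_\tau\cdot\overline\nu_\tau=\max_{\beta^1}\overline W_\tau(\sigma_\tau,\beta^1)$. The symmetric identity holds for the lower bound. Taking $\tau=0$ gives the first claim.

The second claim holds because equilibrium rules have been stored at the last step. For the third, evaluate the two new tuples at step $\tau$. Their penalties are zero and their rewards cancel. ∎

*Proof of Proposition 3.5.* View $D_\tau$ as a function of the law $\rho$ of the joint history and joint action, a probability vector of dimension at most $K$.

Each tuple contributes a linear function of $\rho$ with coefficients bounded by $B$, plus or minus $\lambda_{\tau+1}$ times the 1-norm of a linear image of $\rho$. That linear map has norm at most $2$. So $D_\tau$ is $4B$-Lipschitz for the 1-norm.

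Let $e_\tau=\epsilon(H-1-\tau)/(H-1)$. A trajectory that does not end the search starts with $\mathrm{gap}_0(\sigma_0)>e_0$. Charge it to the largest $\tau\le H-2$ such that $\mathrm{gap}_\tau(\sigma_\tau)>e_\tau$ before its backups.

By exact selection and Lemma C.1, $D_\tau$ at the visited point then drops from above $e_\tau$ to at most $e_{\tau+1}$. Points charged to the same step are therefore more than $\epsilon/(4BH)$ apart. A volume comparison bounds their number by $(1+8BH/\epsilon)^K$. Summing over $\tau$ and adding the last trajectory gives the result. ∎

*Proof of Proposition 3.6.* Fix a step $\tau$ and a period during which no earlier rule changes, so that $\sigma_\tau$ is fixed. We first count player 1's projections in this period.

On histories of positive probability, $\|\cdot\|$ is a Euclidean norm. For this norm, the set of rules has squared diameter at most $2$, and $\overline W_\tau(\sigma_\tau,\cdot)$ is concave and $B\sqrt A$-Lipschitz. Each projection raises the rule's value by more than $\epsilon'/2$, so it moves the rule by more than $\epsilon'/(2B\sqrt A)$.

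The maximum of $\overline W_\tau(\sigma_\tau,\cdot)$ is nonincreasing and stays in $[-B,B]$. Split the period into at most $4B/\epsilon'+1$ phases, in each of which this maximum varies by at most $\epsilon'/2$.

A maximizer at the last projection of a phase belongs to every set projected onto during that phase. Each projection therefore reduces the squared distance to this maximizer by more than $\epsilon'^2/(4AB^2)$. So the period contains at most

$$K_0=\Big(\frac{4B}{\epsilon'}+1\Big)\frac{8AB^2}{\epsilon'^2}$$

projections for each player.

Suppose that a trajectory kept all the rules of the preceding one at steps $0,\dots,H-2$. Lemma C.1 would give $\mathrm{gap}_\tau(\sigma_\tau)\le2\epsilon'+\mathrm{gap}_{\tau+1}(\sigma_{\tau+1})$ at each of these steps. The root gap would then be at most $\epsilon$, and the search would already have stopped. Every trajectory after the first thus changes some rule.

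Keep one counter for each step $\tau\le H-2$. In each trajectory, increment the counter of the first changed step and reset all later counters. The vector of counters increases lexicographically, and its entries are at most $2K_0$. There are thus at most $(2K_0+1)^{H-1}=(AHR/\epsilon)^{O(H)}$ trajectories.

In the games of Theorem 3.4, the argument on idle steps in Sec. A.2 shows that idle rules always remain optimal. Only player 1's rule at step $H-2$ is ever projected, so there are at most $K_0+1=(H/\epsilon)^{O(1)}$ trajectories. ∎
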